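# HOW DISCONTINUOUS CAN THE COST-TO-GO OF A CONVEX MULTISTAGE STOCHASTIC PROGRAM BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsen proved that a multistage stochastic program with Borel data and lower-semicontinuous convex costs has lower-semicontinuous cost-to-go functions, provided that a growth condition and a boundedness condition hold. Here both conditions are dropped. The Baire class of the cost-to-go remains finite. Its largest possible value is determined within an absolute constant factor, for every finite horizon and all stage dimensions with at least two initial variables. With $n$ variables in each of $K$ recourse stages it is of order $\lambda_n^{K-1}$, where $\lambda_n=1+n/2$ for even $n$ and $\lambda_n=(n-1+\sqrt{n^2+6n+25})/4$ for odd $n$. The lower bound uses countably many scenarios and a single unbounded recourse variable. With one more stage it holds for linear programs with random constraint coefficients.

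**1. The recursion and its Baire class.** Consider a program with stages $0,\dots,K$, where $K\ge1$. At stage $k$ a random vector $X_k$ is observed and a decision $u_k\in R^{n_k}$, $n_k\ge1$, is taken. Write $x^k=(x_0,\dots,x_k)$ and $u^k=(u_0,\dots,u_k)$. Let $\mu_k(\cdot\mid x^{k-1})$ be a Borel regular conditional distribution of $X_k$. Given matrices $A_{kj}$, right-hand sides $b_k$ and extended-real costs $c_k$, put

$$e_k(u^k;x^k)=\begin{cases}c_k(u^k;x^k),&\sum_{j\le k}A_{kj}u_j=b_k(x^k),\ u_k\ge0,\\+\infty,&\text{otherwise.}\end{cases}$$

Following Olsen [10], start from $\bar p_{K+1}=0$ and define

$$r_k=e_k+\bar p_{k+1},\qquad p_k=\inf_{u_k}r_k,\qquad \bar p_k(u^{k-1};x^{k-1})=\int p_k(u^{k-1};x^k)\,\mu_k(dx_k\mid x^{k-1}).\tag{1}$$

In sums and integrals, $\infty-\infty=+\infty$. With this convention all three operations preserve convexity. The cost-to-go $\bar p_k$ is *essentially defined* if, at stages $K,\dots,k$ and for almost every history, the integrands in (1) are measurable for the completed conditional distribution, whatever the past decisions.

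Theorem 3.4 of [10] makes four assumptions for $1\le k\le K$:

- (a) Borel measurability of $c_k$ and $b_k$;
- (b) convexity and lower semicontinuity of $c_k(\cdot;x^k)$ for almost every $x^k$;
- (c) an integrable lower bound of linear growth on $c_k$, which is automatic when $c_k\ge0$;
- (d) the absence of nonzero solutions of $A_{kk}w=0$, $w\ge0$.

It concludes that each $\bar p_k$ has a Borel version that is convex and lower-semicontinuous (l.s.c.) in the decisions. This paper determines how much regularity (a) and (b) give by themselves.

The natural scale is Baire's. Continuous functions into $[-\infty,+\infty]$ have class 0, and pointwise limits of sequences of functions of class $t$ have class $t+1$. Thus "class $t$" always means "at most $t$", and an l.s.c. function has class 1. More generally, let $\Sigma_1$ consist of the open sets, and let $\Sigma_{j+1}$ consist of the countable unions of complements of $\Sigma_j$ sets. A map between separable metrizable spaces has *class $t$* if inverse images of open sets are in $\Sigma_{t+1}$. The two definitions agree for extended-real functions (Proposition A.1 in the Appendix).

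The answer is given by a knapsack recursion. Let $D_K=D'_K=1$, and define

$$W_k(w)=\max\{iD_k+i'D'_k:\ 2i+3i'\le w,\ \ i,i'=0,1,2,\dots\},$$

$$D_k=W_{k+1}(n_k+2),\qquad D'_k=W_{k+1}(n_k+3)\qquad(1\le k<K).\tag{2}$$

For $n_0\ge2$, Section 2 constructs a program satisfying (a)–(c) in which $\bar p_1$ is of no class below $2D_1$. Section 3 shows that under (a) and (b) its class is at most an absolute constant times $D_1$. If $n_1,\dots,n_{K-1}$ are even, then $D_1=\prod_{k=1}^{K-1}(1+n_k/2)$. If they all equal $n$, then $D_1$ is of order $\lambda_n^{K-1}$, where

$$\lambda_1=\sqrt2,\quad\lambda_2=2,\quad\lambda_3=\tfrac12(1+\sqrt{13}),\quad\lambda_4=3,\quad\lambda_5=1+\sqrt5,\ \dots$$

Work since [10] has gone in two directions. One keeps lower semicontinuity under weaker recession and growth conditions; see Pennanen and Perkkiö [11], [12, Thms. 16 and 22]. The other asks only for measurability. The semianalytic functions of Blackwell, Freedman and Orkin [3] and Bertsekas and Shreve [2, §7.7] make (1) meaningful under (a) alone. For convex costs, Borel measurability follows by eliminating one coordinate at a time with the projection theorem for $\sigma$-compact sections (compare Brown and Purves [5]), so it is not claimed as new here. Clerico [6] obtains Borel subgradient selections by another induction on dimension. These results do not bound the class, and convexity alone cannot do so (Example 3.8). Holický and Keleti [8] found a related phenomenon: the extreme points of a convex $G_\delta$ set in $R^4$ can form a set of arbitrarily high Borel class. I know of no earlier determination of how the class in (1) depends on the horizon.

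Three familiar ideas enter the proofs. Placing a complicated set on a strictly convex curve is folklore. Reusing variables under a universal quantifier is the device behind the lower bound of Davenport and Heintz [7] for quantifier elimination. Successive reduction of an affine hull is a form of the facial reduction of Borwein and Wolkowicz [4].

**2. Programs whose cost-to-go has high class.** Let $\Delta\subset[0,1]$ be the Cantor set, and let $\gamma(s)=(s,s^2)$. Take $n_0=2$; further initial variables can be ignored.

THEOREM 2.1. *Let $K$ and $n_1,\dots,n_K$ be given, and let $B\subset\Delta$ be any set in $\Sigma_{2D_1}$. There is a program satisfying* (a)–(c)*, with $X_0$ constant, such that for $s\in\Delta$*

$$\bar p_1(\gamma(s))=\begin{cases}0,&s\in B,\\+\infty,&s\notin B.\end{cases}\tag{3}$$

*Its random variables are independent. Each of $X_1,\dots,X_{K-1}$ takes finitely many values, and $X_K$ takes countably many. Its costs take only the values $0$ and $+\infty$, and they confine all but one of the scalar variables of stages $1,\dots,K$ to $[0,1]$. For a suitable $B$, the function $\bar p_1$ is not of class $2D_1-1$.*

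The proof uses two lemmas. The first is a standard factorization.

LEMMA 2.2. *Let $E\subset\Delta$, and let $\varphi:E\to\Delta$ have class $t+t'$, where $t,t'\ge1$. Then $\varphi=\varphi_2\circ\varphi_1$, where $\varphi_1:E\to\Delta$ has class $t$ and $\varphi_2:\varphi_1(E)\to\Delta$ has class $t'$.*

*Proof.* Let $\{V_i\}$ be a countable base of $\Delta$. Each $\varphi^{-1}(V_i)$ is built from $\Sigma_t$ subsets of $E$ by $t'+1$ rounds of taking countable unions of complements. List all the $\Sigma_t$ sets used as $P_1,P_2,\dots$. Identify $\Delta$ with the space of binary sequences and put $\varphi_1=(1_{P_m})_m$. This map has class $t$.

Repeat the constructions with the clopen set $\{y:y_m=1\}$ in place of $P_m$. The first round now gives open sets, so the results are sets $Q_i\in\Sigma_{t'+1}$ with $\varphi^{-1}(V_i)=\varphi_1^{-1}(Q_i)$. Hence $\varphi$ is constant on the fibers of $\varphi_1$, and the induced map satisfies $\varphi_2^{-1}(V_i)=Q_i\cap\varphi_1(E)$. □

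Define families $\mathcal G_k$ of convex subsets of Euclidean spaces of all dimensions. The members of $\mathcal G_K$ are the countable intersections of sets

$$\{z:(z,v)\in F\text{ for some scalar }v\ge0\},\qquad F\text{ closed and convex}.$$

For $k<K$, the members of $\mathcal G_k$ are the finite intersections of sets

$$\{z:(z,v)\in G\text{ for some }v\in[0,1]^{n_k}\},\qquad G\in\mathcal G_{k+1}.$$

Each family is closed under finite intersections and under inverse images by affine maps.

Let $E\subset\Delta$ and $w\ge2$. Say that $\varphi:E\to\Delta$ has *width $w$ at stage $k$* if there is $G\in\mathcal G_k$, $G\subset R^2\times R^{w-2}\times R^2$, such that

$$\{y:(\gamma(s),v,y)\in G\text{ for some }v\in[0,1]^{w-2}\}=\{\gamma(\varphi(s))\}\qquad(s\in E).$$

LEMMA 2.3. *For $w\ge2$ and $E\subset\Delta$, every map $\varphi:E\to\Delta$ of class $2W_k(w)$ has width $w$ at stage $k$.*

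*Proof.* The first task is to show that maps of class 2 have width 2 at stage $K$. For $U$ open in $\Delta$, let $h_U$ be the supremum on $R^2$ of $0$ and the affine functions

$$z\mapsto1-M(z_2-2s_0z_1+s_0^2),$$

taken over all $s_0\in U$ and $M>0$ such that $M(s-s_0)^2\ge1$ on $\Delta\setminus U$. At $\gamma(s)$ the displayed function equals $1-M(s-s_0)^2$. So $h_U$ is l.s.c. and convex, and $h_U(\gamma(s))=1_U(s)$ on $\Delta$.

Let $P=\bigcap_iU_i$, where the $U_i$ are open in $\Delta$ and decreasing. The set

$$G_P=\{(z,t):\ t\ge0,\text{ and some }v\ge0\text{ satisfies }v\ge i\,(h_{U_i}(z)-t)\text{ for all }i\}$$

belongs to $\mathcal G_K$. At $z=\gamma(s)$ with $s\in P$, a suitable $v$ exists exactly when $t\ge1$. If $s\notin P$, then $h_{U_i}(z)=0$ for large $i$, and $v$ exists for every $t\ge0$. Thus $(\gamma(s),t)\in G_P$ if and only if $t\ge1_P(s)$.

Let $\theta:E\to[0,1]$ have class 2. For each rational $\rho\in(0,1)$, write $\{\theta>\rho\}=E\cap\bigcup_iP_{\rho i}$, with each $P_{\rho i}$ a $G_\delta$ in $\Delta$. The conditions $(z,t/\rho)\in G_{P_{\rho i}}$, for all $\rho$ and $i$, define a member of $\mathcal G_K$. At $z=\gamma(s)$, $s\in E$, they say that $t\ge\theta(s)$. Given $\varphi$ of class 2, impose these conditions for the four pairs

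$$(\theta,t)=(\varphi,y_1),\quad(1-\varphi,1-y_1),\quad(\varphi^2,y_2),\quad(1-\varphi^2,1-y_2).$$

Together they say that $y=\gamma(\varphi(s))$, as required.

Next, width obeys three rules.

(i) It can be increased, by adding unused coordinates.

(ii) At a given stage, widths add under composition. Indeed, if $G_1$ and $G_2$ serve for $\varphi_1$ and $\varphi_2$, then

$$\{(z,(v,y,v'),y'):(z,v,y)\in G_1,\ (y,v',y')\in G_2\}$$

serves for $\varphi_2\circ\varphi_1$, because $\gamma(\Delta)\subset[0,1]^2$.

(iii) Width $n_k+w$ at stage $k+1$ implies width $w$ at stage $k$, by projecting out $n_k$ coordinates of $v$.

Now use backward induction on $k$. Maps of class $2D_k$ have width 2 at stage $k$, and maps of class $2D'_k$ have width 3. For $k=K$ this follows from the first part and (i). For $k<K$ it follows from (2), the induction hypothesis and (iii). By Lemma 2.2, a map of class $2(iD_k+i'D'_k)$ is a composition of $i$ maps of the first kind and $i'$ of the second. Rules (ii) and (i) finish the induction. □

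*Proof of Theorem 2.1.* The map $1_B:\Delta\to\{0,1\}\subset\Delta$ has class $2D_1=2W_1(2)$. Take the set $G$ supplied by Lemma 2.3 with $k=1$ and $w=2$. Then $G_0=\{z:(z,\gamma(1))\in G\}$ belongs to $\mathcal G_1$, and $\gamma(s)\in G_0$ exactly when $s\in B$.

Unwinding the definition of $\mathcal G_1$ shows that $u_0\in G_0$ if and only if

$$\forall x_1\ \exists u_1\ge0\ \cdots\ \forall x_K\ \exists u_K\ge0:\qquad u^K\in F(x_1,\dots,x_K),\tag{4}$$

where the sets $F(x_1,\dots,x_K)$ are closed and convex. Include in them the bounds $u_k\in[0,1]^{n_k}$ for $1\le k<K$, and let them force all coordinates of $u_K$ but the first to vanish. The index $x_K$ ranges over the positive integers. The other indices have finite ranges, which can be made independent of the history by repeating sets.

Let $X_1,\dots,X_K$ be independent, with positive probability on every index. Take all $A_{kj}$ and $b_k$ to be zero, and take $c_k=0$ for $k<K$. Let $c_K$ be $0$ on $F(x_1,\dots,x_K)$ and $+\infty$ elsewhere. Then (a)–(c) hold. In (1), each infimum acts as an existential quantifier and each integral as a universal one, so (4) gives (3).

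Finally, choose $B\in\Sigma_{2D_1}$ with $\Delta\setminus B\notin\Sigma_{2D_1}$ (Proposition A.1). Since $\Delta\setminus B=\{s:\bar p_1(\gamma(s))>0\}$, the function $\bar p_1$ is not of class $2D_1-1$. □

One may add a slack variable $v_k$ and the equation $\sum_iu_{k,i}+v_k=n_k$ at each stage $1\le k<K$ without changing $\bar p_1$. Olsen's assumption (d) then fails at the last stage only.

COROLLARY 2.4. *There is a stochastic linear program with stage dimensions $2,n_1,\dots,n_K,1$, countably many scenarios and bounded random constraint coefficients, whose optimal value $V(b_0)$ has the following property. Suppose that*

$$V(b_0)=\lim_{i_1\to\infty}\cdots\lim_{i_d\to\infty}V_{i_1\dots i_d}(b_0)\qquad\text{for every }b_0\in R^2,$$

*where each $V_{i_1\dots i_d}$ is the optimal value of a finite linear program that depends on $b_0$ only through an affine right-hand side. Then $d\ge2D_1-1$.*

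*Proof.* Write each set $F(x_1,\dots,x_K)$ in (4) as the solution set of countably many inequalities $a\cdot u^K\le\beta$, with coefficients in $[-1,1]$. Remove the cost $c_K$. Add a stage at which an independent index of full support selects one inequality, and impose $a\cdot u^K+u_{K+1}=\beta$, $u_{K+1}\ge0$. At stage 0 impose $u_0=b_0$. Then $V$ satisfies (3), so for a suitable $B$ it is not of class $2D_1-1$. Each $V_{i_1\dots i_d}$ has a polyhedral epigraph and hence class 1. The iterated limit therefore has class $d+1$. □

The corollary covers approximation by finite scenario trees chosen independently of $b_0$. Counting nested limits in this way is the idea of the solvability complexity index; see [1]. It remains to evaluate $D_1$.

PROPOSITION 2.5. *If $n_1,\dots,n_{K-1}$ are even, then $D_1=\prod_{k=1}^{K-1}(1+n_k/2)$. If they all equal an odd number $n$, then*

$$\tfrac23\lambda_n^{K-1}\le D_1\le\lambda_n^{K-1},\qquad\lambda_n=\tfrac14\bigl(n-1+\sqrt{n^2+6n+25}\bigr).$$

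*Proof.* For $n_k=2m$, the step (2) sends $(D,D)$ to $((m+1)D,(m+1)D)$. This gives the first statement.

For $n=2m+1$, the step is

$$(D,D')\mapsto(mD+D',\,(m+2)D).$$

When $m=0$ this holds as long as $D\le D'\le2D$. When $m\ge1$ it holds as long as $D\le D'\le\frac32D$, because two items of weight 3 can then be exchanged for three of weight 2. In each case the step preserves the stated inequalities.

This linear map has the eigenvector $(1,y)$ with eigenvalue $m+y=\lambda_n$, where $y>0$ solves $y(m+y)=m+2$. Since $1<y<\frac32$, the starting vector $(1,1)$ lies between $\frac23(1,y)$ and $(1,y)$. The map preserves order, and the bounds follow. □

**3. A matching bound for l.s.c. convex costs.** No assumption is now made about the distribution of the $X_k$, and neither (c) nor (d) is required.

THEOREM 3.1. *There is an absolute constant $C_0$ with the following property. Under* (a) *and* (b)*, each $\bar p_k$, $1\le k\le K$, is essentially defined. There is a Borel function $\bar p^0_k$ such that $\bar p_k(\cdot;x^{k-1})=\bar p^0_k(\cdot;x^{k-1})$ for almost every $x^{k-1}$, and every section $\bar p^0_k(\cdot;x^{k-1})$ is convex and of Baire class at most $C_0D_k$.*

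The proof replaces each function by l.s.c. minorants on flats (affine sets) of decreasing dimension, and counts the limits needed to obtain them. The key point is that a convex set has only countably many facets. All of them can be treated in advance, so the last of a sequence of hyperplane sections costs only a bounded number of limits. This is why (2) has no item of weight 1.

For a convex $f:R^N\to[-\infty,+\infty]$, let $\operatorname{dom}f=\{f<+\infty\}$. Let $\operatorname{cl}f$ be the function whose epigraph is the closure of $\operatorname{epi}f$, even when $f$ is improper. For a nonempty flat $H$, let $f_H$ equal $f$ on $H$ and $+\infty$ elsewhere. A set *spans* $H$ if its affine hull is $H$.

An *estimate of $f$ on $H$* is a convex function $g\le f_H$ such that $\operatorname{dom}g\subset H$ and $g=f$ on the interior of $\operatorname{dom}g$ relative to $H$. The last requirement is empty if $\operatorname{dom}g$ does not span $H$.

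LEMMA 3.2. *Let $g$ be an estimate of a convex function $f$ on $H$.*

(i) *The functions $\operatorname{cl}g$ and $\operatorname{cl}f_H$ are also estimates of $f$ on $H$.*

(ii) *If $\operatorname{dom}g$ spans $H$, then $\operatorname{cl}g=\operatorname{cl}f_H$.*

(iii) *If $H=\{u\}$, then $g(u)=f(u)$.*

*Proof.* By Proposition A.2, closure changes neither the relative interior of the domain nor the values there, and these data determine the closure. This gives (i), since $f_H$ is itself an estimate. In (ii), $\operatorname{ri}\operatorname{dom}g\subset\operatorname{dom}f_H\subset\operatorname{dom}g$. The two domains therefore have the same relative interior, on which the functions agree. In (iii), either $u$ is interior to $\operatorname{dom}g$ relative to $H$, or $+\infty=g(u)\le f(u)$. □

Give the closed convex subsets of $R^N$, including $\emptyset$, the topology generated by the distances $S\mapsto d(q,S)\in[0,+\infty]$. Rational points $q$ suffice, so this space is separable and metrizable. The distance is jointly continuous in $(q,S)$. Identify l.s.c. convex functions with their epigraphs, and call the resulting subspace $\mathcal E$. Probability measures on $\mathcal E$ carry the weak topology. It is separable and metrizable, and it is generated by the sets $\{\nu:\nu(V)>a\}$ with $V$ open.

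For a nonempty flat $L$ and $m\ge1$, let $q_m(L)$ be the point of $L$ nearest to the $m$th rational point. These points are dense in $L$. If $S\subset L$ is nonempty, closed and convex, and $q\in L\setminus S$ has nearest point $a$ in $S$, put

$$\operatorname{sep}(L,S,q)=\{u\in L:(u-a)\cdot(q-a)=0\}.$$

This is a hyperplane of $L$.

If $\dim L\ge1$ and $S\subset L$, define a hyperplane $\operatorname{hyp}(L,S)$ of $L$ as follows. Let $M=\operatorname{aff}S$, unless this is $\emptyset$ or $L$, in which case let $M=\{q_1(L)\}$. Put $\operatorname{hyp}(L,S)=\operatorname{sep}(L,M,q)$, where $q$ is the first $q_m(L)$ outside $M$. This hyperplane contains $S$ whenever $S$ does not span $L$.

Call an operation *elementary* if its class is bounded by a constant independent of all dimensions. Classes add under composition, and a countable tuple of maps of class $t$ has class $t$. So a fixed number of elementary operations compose to an elementary one. Definition by countably many cases of uniformly bounded Borel class also preserves the property. In particular, one may select the first successful test in a sequence of elementary tests of one kind.

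LEMMA 3.3. *The following operations are elementary:*

(i) *for closed convex sets: intersection of two sets, product with $R^n$, closure of a coordinate projection, affine hull, the test $S\subset S'$, and $q_m$, $\operatorname{sep}$ and $\operatorname{hyp}$;*

(ii) *for $g\in\mathcal E$: evaluation $g(u)$, and formation of $g_H$, $\operatorname{cl}\operatorname{dom}g$ and $\operatorname{cl}\inf_vg(\cdot,v)$;*

(iii) *the map $(e,\nu)\mapsto\operatorname{cl}G$, where $e\in\mathcal E$, $\nu$ is a probability measure on $\mathcal E$, and $G(u)=e(u)+\int g(u)\,\nu(dg)$.*

*Proof.* A set-valued map $\Phi$ has class $j$ if $\{\Phi\cap U\ne\emptyset\}\in\Sigma_j$ for every open $U$. Indeed, then $\{d(q,\Phi)<a\}\in\Sigma_j$ and $\{d(q,\Phi)>a\}\in\Sigma_{j+1}$.

(i) The product with $R^n$ is continuous. For closed projections and affine hulls, meeting $U$ is an open condition. The set $S\cap S'$ meets $U$ if and only if it meets a closed rational ball $Q\subset U$. For fixed $Q$ this is a closed condition, by compactness. Inclusion is the closed condition $d(\cdot,S)\ge d(\cdot,S')$.

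The nearest point of a nonempty $S$ to $q$ is continuous in $(S,q)$. Along a convergent sequence the nearest points are bounded, and every cluster point is the unique nearest point for the limit. The hyperplane through $a$ normal to $q-a\ne0$ is continuous in $(a,q)$. The statements about $q_m$, $\operatorname{sep}$ and $\operatorname{hyp}$ follow.

(ii) The condition $g(u)\le t$ says that $d((u,t),\operatorname{epi}g)=0$. Hence evaluation is jointly l.s.c. and has class 1. The other operations come from (i), applied to epigraphs.

(iii) Let $\phi(g,u)$ be l.s.c. and bounded below. Then $\int\phi(g,u)\,\nu(dg)$ is l.s.c. in $(\nu,u)$, by the portmanteau theorem applied to $\nu\otimes\delta_u$. Apply this to $g(u)^+$ and to $-\min(g(u)^-,M)$, and let $M\to\infty$. It follows that $(e,\nu,u)\mapsto G(u)$ is elementary.

The function $G^*(u)=e(u)^++\int g(u)^+\nu(dg)$ is jointly l.s.c. and has the same domain as $G$. This domain meets $U$ if and only if $\min_QG^*\le M$ for some integer $M$ and some closed rational ball $Q\subset U$. For fixed $M$ and $Q$ this is a closed condition on $(e,\nu)$. Hence $\operatorname{cl}\operatorname{dom}G$ and $L=\operatorname{aff}\operatorname{dom}G$ are elementary functions of $(e,\nu)$.

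If $L=\emptyset$, then $G\equiv+\infty$. Otherwise $\operatorname{ri}\operatorname{epi}G$ is open in $L\times R$ and dense in $\operatorname{epi}\operatorname{cl}G$. So $\operatorname{epi}\operatorname{cl}G$ meets an open set $U$ if and only if $(q_m(L),t)\in U$ and $G(q_m(L))<t$ for some $m$ and some rational $t$. This is a countable union of conditions of bounded class. □

The random history enters only measurably, so the classes must allow for a parameter. Let $Z$ be separable and metrizable, and let $\Omega$ be a Euclidean space of histories. On $Z\times\Omega$, let $\Sigma_1$ consist of the countable unions of sets $U\times P$, with $U$ open and $P$ *Borel*. Define the higher $\Sigma_j$, and maps of class $t$, as before. For real $t$, class $t$ means class $\lfloor t\rfloor$.

These families increase with $j$ and are closed under countable unions and finite intersections. A Borel function of the history has class 0. A map of class $t$ is Borel, and each of its sections at a fixed history has class $t$ in the ordinary sense. Following it by an ordinary map of class $t'$ gives a map of class $t+t'$.

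The next lemma is a version with parameters of a classical fact about measures of sections; compare [9, 22.25].

LEMMA 3.4. *Let $g:Z\times(\Omega\times\Omega')\to\mathcal E$ have class $t$, and let $\mu$ be a Borel probability kernel from $\Omega$ to $\Omega'$. Then the law $\nu(z,x)$ of $g(z,x,\cdot)$ under $\mu(\cdot\mid x)$ has class $t$ on $Z\times\Omega$.*

*Proof.* It suffices to show that $P\in\Sigma_j$ implies $\{(z,x):\mu(P_{z,x}\mid x)>a\}\in\Sigma_j$, where subscripts denote sections.

If $j=1$ and $P=\bigcup_iU_i\times P_i$, this set is the union, over finite index sets $I$, of

$$\Bigl(\bigcap_{i\in I}U_i\Bigr)\times\Bigl\{x:\mu\Bigl(\bigcup_{i\in I}(P_i)_x\Bigm|x\Bigr)>a\Bigr\}.$$

If $P\in\Sigma_{j+1}$, write it as an increasing union of complements of sets $F_i\in\Sigma_j$. Then $\mu(P_{z,x}\mid x)>a$ if and only if $\mu((F_i)_{z,x}\mid x)\le1-a'$ for some $i$ and some rational $a'>a$. By induction, this is a countable union of complements of $\Sigma_j$ sets. □

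DEFINITION 3.5. A *chain* is a sequence of maps $H_0,\dots,H_j$ on $Z\times\Omega$, $j\ge0$, whose values are nonempty flats in $R^N$, each a hyperplane of its predecessor. Let $f:R^N\times\Omega\to[-\infty,+\infty]$ have convex sections, and let $\sigma$ be a nonnegative nondecreasing function on the positive integers.

Say that $f$ *admits* $\sigma$ if the following holds for every $Z$ and every chain whose members have classes $t_0,\dots,t_j$. There is a map $g:Z\times\Omega\to\mathcal E$ of class

$$\max_{-1\le i\le j}\{t_i+\sigma(j+1-i)\},\qquad\text{where }t_{-1}=t_0,\tag{5}$$

such that $g(z,x)$ is an estimate of $f(\cdot;x)$ on $H_j(z,x)$ for all $(z,x)$.

Taking $Z=R^N$, $j=0$ and $H_0(u,x)=\{u\}$, and using Lemma 3.2(iii), gives

$$f\text{ admits }\sigma\quad\Longrightarrow\quad f\text{ has class }\sigma(2)+1.\tag{6}$$

In particular, $f$ is then Borel.

Only finitely many kinds of elementary operation occur below. Fix an integer $C\ge1$ that bounds their classes. Assume for now that (b) holds for *every* history. Then $x^k\mapsto e_k(\cdot;x^k)$ is a Borel map into $\mathcal E$. Indeed, the histories for which the epigraph meets a given open set form the projection of a Borel set with $\sigma$-compact sections, and Proposition A.1 applies.

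PROPOSITION 3.6. *If $p_{k+1}$ admits $\sigma$, then $\bar p_{k+1}$ admits $\sigma+C$. So does $r_k$, when $k\ge1$.*

*Proof.* Let $e=0$ or $e=e_k$, as appropriate. Regard a chain depending on $(z,x^k)$ as depending on $(z,x^{k+1})$. Let $g$ be the corresponding estimate of $p_{k+1}$, and put

$$G(u)=e(u;x^k)+\int g(z,x^k,y)(u)\,\mu_{k+1}(dy\mid x^k).$$

By Lemmas 3.4 and 3.3(iii), the class of $\operatorname{cl}G$ exceeds (5) by at most $C$. The function $G$ is convex, its domain lies in $H_j$, and $G\le e+\bar p_{k+1}$ on $H_j$.

Let $u$ be interior to $\operatorname{dom}G$ relative to $H_j$. Choose a simplex with vertices in $\operatorname{dom}G$ that contains $u$ in its interior relative to $H_j$. For almost every $y$, all the vertices lie in $\operatorname{dom}g(z,x^k,y)$. For these $y$, the point $u$ is interior to that domain, so $g(z,x^k,y)(u)=p_{k+1}(u;x^k,y)$. Hence $G(u)=e(u;x^k)+\bar p_{k+1}(u;x^k)$.

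Thus $G$ is an estimate, and so is $\operatorname{cl}G$. □

PROPOSITION 3.7. *Let $f(u,v;x)$ admit $\sigma$, where $u\in R^N$ and $v\in R^n$. Let $\tau\ge\sigma+C$ be superadditive, that is, $\tau(w+w')\ge\tau(w)+\tau(w')$. Then $p=\inf_vf$ admits the function $\sigma'$ given by*

$$\sigma'(1)=C,\qquad\sigma'(w)=\tau(w+n)+C\quad(w\ge2).$$

*Proof.* Let $H_0,\dots,H_j$ be a chain in $R^N$ with classes $t_0,\dots,t_j$. Put $j'=\max(j-1,0)$, $A=H_{j'}$ and $H=H_j$. The arguments $(z,x)$ are suppressed.

*Construction.* Carry out the following run for each $m=0,1,2,\dots$; if $j=0$, use only $m=0$. Run $m$ builds a chain $L_0,\dots,L_{j+n}$ in $R^{N+n}$, beginning with $L_i=H_i\times R^n$ for $i\le j'$. It also keeps a flat $T$, initially $A$.

At step $l=j',\dots,j+n$, apply Definition 3.5 to $L_0,\dots,L_l$ to obtain an estimate $g_l$ of $f$ on $L_l$. Put $h_l=\operatorname{cl}\inf_vg_l(\cdot,v)$, and use the first applicable rule.

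1. If $l=j+n$, stop.
2. If $\operatorname{dom}g_l$ does not span $L_l$, put $L_{l+1}=\operatorname{hyp}(L_l,\operatorname{cl}\operatorname{dom}g_l)$.
3. Suppose that $m\ge1$, $T=A$, $\operatorname{dom}h_l$ spans $A$, and $q_m(A)\notin\operatorname{cl}\operatorname{dom}h_l$. Replace $T$ by $\operatorname{sep}(A,\operatorname{cl}\operatorname{dom}h_l,q_m(A))$, and put $L_{l+1}=L_l\cap(T\times R^n)$.
4. Otherwise stop.

On stopping, the run outputs $(T^m,h^m)=(T,h_l)$. So that the chain is defined at every $(z,x)$, a stopped run continues with $L_{l+1}=\operatorname{hyp}(L_l,\emptyset)$ and leaves its output unchanged. There is room for all the steps, because $\dim L_{j+n}=\dim H\ge0$.

Until the run stops, the rules preserve the inclusions

$$\operatorname{dom}f\cap(T\times R^n)\subset L_l\subset T\times R^n.\tag{7}$$

In rule 3 the projection of $L_l$ contains $\operatorname{dom}h_l$ and so equals $A$. Hence $L_{l+1}$ is indeed a hyperplane of $L_l$.

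By (7), $h_l\le p_T$ and $\operatorname{dom}h_l\subset T$. If $\operatorname{dom}g_l$ spans $L_l$, Lemma 3.2(ii) gives $g_l=\operatorname{cl}f_{T\times R^n}$, and therefore $h_l=\operatorname{cl}p_T$. A run can stop without this spanning property only at $l=j+n$. Consequently, with $\dim\emptyset=-1$,

$$h^m=\operatorname{cl}p_{T^m}\qquad\text{or}\qquad\dim\operatorname{dom}h^m<\dim H.\tag{8}$$

Since $\dim T^m\ge\dim H$, in both cases $h^m$ is an estimate of $p$ on $T^m$.

If $T^m=H$ for some $m$, let $g=h^m$ for the least such $m$. This covers the case $j=0$. Otherwise let $g=(h^0)_H$.

*The function $g$ is an estimate of $p$ on $H$.* Only the second case needs proof, so suppose that $H$ is a hyperplane of $A$ different from every $T^m$. Certainly $g\le p_H$. If $H\cap\operatorname{dom}h^0$ does not span $H$, nothing more is required.

Assume that it does. Then $h^0=\operatorname{cl}p_A$, by (8). If $\operatorname{dom}h^0\subset H$, then $p_A=p_H$ and $g=\operatorname{cl}p_H$, which is an estimate. Otherwise $\operatorname{dom}h^0$ spans $A$. If in addition $H$ meets $\operatorname{ri}\operatorname{dom}h^0$, then $\operatorname{ri}\operatorname{dom}g=H\cap\operatorname{ri}\operatorname{dom}h^0$ by Proposition A.2, and $g=p$ on this set.

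In the remaining case, $H$ supports $S=\operatorname{cl}\operatorname{dom}h^0$ within $A$, and $S\cap H$ spans $H$. Let $\xi$ be the outward normal to $H$ within $A$. The points $a+t\xi$, with $a\in\operatorname{ri}(S\cap H)$ and $t>0$, form a nonempty open subset of $A$. This subset contains some $q_m(A)$, and then $\operatorname{sep}(A,S,q_m(A))=H$.

Consider run $m$. The set $\operatorname{dom}p_A$ spans $A$, so (7) forces $\dim L_l\ge\dim A>\dim H$ while the run is active with $T=A$. Rule 2 therefore cannot apply at every step $l<j+n$. At the first step where it does not apply, $h_l=\operatorname{cl}p_A=h^0$. Rule 3 then sets $T=H$, and $T$ never changes again. This contradicts $T^m\ne H$, so the remaining case does not occur.

*The class of $g$.* For $l\ge j'$ put

$$\kappa_l=\max_{-1\le i\le j'}\{t_i+\tau(l+1-i)\}.$$

Superadditivity and the inequality $\tau\ge\sigma+C$ give

$$t_i+\sigma(l+1-i)\le\kappa_l-C\quad(-1\le i\le j'),\qquad\kappa_{i-1}+\sigma(l+1-i)\le\kappa_l-C\quad(j'<i\le l).\tag{9}$$

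The state of a run consists of $A$, $T$, the current flat, and the output if there is one. Initially it has class $t_{j'}$. We show by induction that after step $l$ it has class $\kappa_l$.

Before step $l$, the flats $L_i$ have class $t_i$ for $i\le j'$ and class $\kappa_{i-1}$ for $j'<i\le l$. By (5) and (9), $g_l$ has class $\kappa_l-C$. By (9), so does the current state. The next state is an elementary function of these two, with a bound independent of $m$. It therefore has class $\kappa_l$.

The whole sequence of outputs thus has class $\kappa_{j+n}$. The function $g$ is an elementary function of this sequence and $H$, so it has class $\max(t_j,\kappa_{j+n})+C$. For $j\ge1$ this is exactly (5) with $\sigma'$ in place of $\sigma$. For $j=0$ both expressions equal $t_0+\tau(n+2)+C$. □

*Proof of Theorem 3.1.* Each $W_k$ is nondecreasing and superadditive. Three further properties are needed:

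$$W_k(w)\ge\tfrac13wD_k\quad(w\ge2),\qquad W_{k+1}(w+n_k)\le W_k(w)\quad(w\ge2),\qquad\sum_{k=1}^K\frac1{D_k}\le4.\tag{10}$$

The first holds because $W_k(w)\ge\lfloor w/2\rfloor D_k$.

The second follows from (2) when $w=2$ or $3$. For $w\ge4$, remove one item from an optimal packing for $W_{k+1}(w+n_k)$. Its weight is at least 2, and its value is at most $W_{k+1}(3)\le D_k$. By induction on $w$, the packing is worth at most $D_k+W_k(w-2)\le W_k(w)$.

The third follows from $D_K=1$, $D_k\ge D_{k+1}$ and $D_k\ge D'_{k+1}\ge2D_{k+2}$.

Continue to assume that (b) holds everywhere. Put $M_K=0$ and $M_k=M_{k+1}+9C/D_{k+1}$, so that $M_k\le36C$. We claim that $p_k$ admits $M_kW_k+C$.

For $k=K$, the estimate

$$\operatorname{cl}(p_K)_{H_j}=\operatorname{cl}\inf_{u_K}(e_K)_{H_j\times R^{n_K}}$$

is an elementary function of $e_K$ and $H_j$, and so has class $t_j+C$.

Suppose the claim holds for $k+1$. By Proposition 3.6, $r_k$ admits $M_{k+1}W_{k+1}+2C$. Apply Proposition 3.7 with $\tau(w)=M_{k+1}W_{k+1}(w)+3Cw$. For $w\ge2$, (10) gives

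$$\tau(w+n_k)\le M_kW_{k+1}(w+n_k)\le M_kW_k(w).$$

This proves the claim for $k$.

By Proposition 3.6, $\bar p_k$ admits $36CW_k+2C$. By (6), it is Borel, and its sections have class $36CD_k+2C+1\le39CD_k$.

If (b) holds only almost everywhere, replace each $c_k$ by $0$ on a Borel null set of histories containing the exceptions. Let $\bar p_k^0$ come from the modified program. The comparison is the one used in [10, Prop. 3.2]. Suppose that the sections of $\bar p_{k+1}$ and $\bar p^0_{k+1}$ agree off a null set. Then the sections of the two functions $p_k$ agree off a Borel null set of histories $x^k$. For almost every $x^{k-1}$, that set has conditional measure zero. For these histories the original integrals exist and equal the modified ones, for all decisions at once. Backward induction completes the proof, with $C_0=39C$. □

Neither half of (b) can be removed from Theorem 3.1, as the usual projection examples show.

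*Example 3.8.* In both programs below, the matrices, the right-hand sides and the unmentioned costs are zero. The unmentioned random variables are constant.

(i) Let $B\subset\Delta$ be Borel. Choose a $G_\delta$ set $P\subset\Delta\times[0,1]$ that projects one-to-one onto $B$. The set

$$\{(z,v):z_2>z_1^2,\ 0\le v\le1\}\ \cup\ \{(\gamma(s),v):(s,v)\in P\}$$

is a $G_\delta$. It is convex, because the open segment between any two of its points lies in the first part. Take $K=1$, $n_0=2$ and $n_1=1$, and let $c_1$ be $0$ on this set and $+\infty$ elsewhere. Then (3) holds. So convex costs of class 2 allow no countable bound on the class of $\bar p_1$.

(ii) Let $P\subset\Delta\times[0,1]$ be a $G_\delta$ with non-Borel projection. Write $P=\bigcap_iU_i$, with each $U_i$ bounded and open in $R^2$. Take $K=2$ and scalar decisions, and let $X_2$ take every positive integer value with positive probability. Let $c_2$ be $0$ where $u_2\,d((u_0,u_1),R^2\setminus U_{x_2})\ge1$, and $+\infty$ elsewhere. This cost is l.s.c. The domain of $\bar p_1$ is the projection of $P$, so $\bar p_1$ is not Borel.

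**Appendix.** The classical results used above are collected here, with their numbers in [9] and [13].

PROPOSITION A.1 (see [9]).

- (i) (24.3, 24.10.) *For finite $t$, a function from a metrizable space into $[-\infty,+\infty]$ is of Baire class $t$ if and only if inverse images of open sets are in $\Sigma_{t+1}$.*
- (ii) (22.4.) *For each $j\ge1$, some $\Sigma_j$ subset of $\Delta$ has a complement that is not in $\Sigma_j$.*
- (iii) (18.18; Arsenin–Kunugui.) *If $\Omega$ and $Y$ are Polish, and $P\subset\Omega\times Y$ is Borel with every section $P_x$ $\sigma$-compact, then the projection of $P$ on $\Omega$ is Borel.*
- (iv) (From 13.7, 14.2 and 14.3, identifying Baire space with the irrationals in $[0,1]$.) *Every Borel subset of $\Delta$ is the one-to-one projection of a $G_\delta$ subset of $\Delta\times[0,1]$. Some $G_\delta$ subset of $\Delta\times[0,1]$ has a non-Borel projection.*

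PROPOSITION A.2 (see [13]). *Let $S\subset R^N$ be nonempty and convex.*

- (i) (Thms. 6.2, 6.3.) *The set $\operatorname{ri}S$ is dense in $S$. The sets $S$ and $\operatorname{cl}S$ have the same affine hull and the same relative interior.*
- (ii) (Cor. 6.5.1.) *If a flat $H$ meets $\operatorname{ri}S$, then $\operatorname{ri}(H\cap S)=H\cap\operatorname{ri}S$.*
- (iii) (Lemma 7.3.) *For any convex $f$, proper or not, $\operatorname{ri}\operatorname{epi}f=\{(u,t):u\in\operatorname{ri}\operatorname{dom}f,\ f(u)<t<+\infty\}$.*
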